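\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\oR}{\mathbb R}
\newcommand{\oQ}{\mathbb Q}
\newcommand{\oZ}{\mathbb Z}
\newcommand{\oC}{\mathbb C}
\newcommand{\EE}{\mathcal E}
\newcommand{\MM}{\mathcal M}
\newcommand{\PP}{\mathcal P}
\newcommand{\UU}{\mathcal U}
\newcommand{\FF}{\mathcal F}
\newcommand{\LL}{\mathcal L}
\newcommand{\NP}{\mathcal{NP}}
\newcommand{\ER}{\exists\mathbb R}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\gd}{gd}
\DeclareMathOperator{\conv}{conv}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\title{Rank constrained positive semidefinite completion:\\ $\ER$-hardness with polynomial gaps in the rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

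\begin{document}
\maketitle

\begin{abstract}
E.-Nagy, Laurent and Varvitsiotis proved that membership in the rank constrained elliptope $\EE_k(G)$, and in its convex hull, is $\NP$-hard for every fixed $k\ge2$. They asked whether these problems lie in $\NP$. We show that all of them are complete for the existential theory of the reals $\ER$, except for membership in $\EE_2(G)$, which is $\NP$-complete even on circuits. Moreover, $\ER$-hardness survives very large gaps in the rank. It is $\ER$-hard to distinguish partial $n\times n$ matrices with a positive semidefinite completion of rank at most $4$ from those with none of rank at most $n^{1-\eps}$. For the convex hull, and for fully specified matrices, we obtain the gaps $2$ versus $n^{1/4-\eps}$ and $3$ versus $n^{1/2-\eps}$. The exponents $1$ and $1/2$ are best possible.
\end{abstract}

\section{Introduction}

Many questions about geometric representations of graphs ask for vectors, one per node, whose inner products along the edges are prescribed. If the dimension is free, this is a semidefinite feasibility problem. A bound on the dimension destroys convexity, and it is then natural to ask how much of real algebraic geometry the problem can express. We show that it can express arbitrary systems of polynomial equations, even if the bound is enforced only very loosely.

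\begin{definition}
Let $G=([n],E)$ be a graph and $x\in\oR^E$. Unit vectors $v_1,\dots,v_n\in\oR^k$ form a {\em Gram representation} of $x$ if $\ip{v_i}{v_j}=x_{ij}$ for all $\{i,j\}\in E$. The {\em Gram dimension} $\gd(G,x)$ is the least $k$ for which there is one, and is $\infty$ if there is no such $k$.
\end{definition}

The {\em elliptope} $\EE_n$ is the set of positive semidefinite (psd) $n\times n$ matrices with unit diagonal. Let $\EE_{n,k}$ consist of its members of rank at most $k$, and let $\EE_k(G)$ be the projection of $\EE_{n,k}$ onto $\oR^E$. Thus $\gd(G,x)\le k$, or $x\in\EE_k(G)$, says that the partial matrix $x$ has a psd completion of rank at most $k$. E.-Nagy, Laurent and Varvitsiotis \cite{ELV} studied two problems, both with input $G$ and $x\in\oQ^E$:

\medskip\noindent
{\em Does $x$ belong to $\EE_k(G)$? \qquad Does $x$ belong to $\conv\EE_k(G)$?}

\medskip\noindent
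They proved both $\NP$-hard for every fixed $k\ge2$. They left open whether the problems are in $\NP$, and whether the first is $\NP$-hard for $k=2$ when $G$ is a circuit.

The class $\ER$ consists of the problems that reduce in polynomial time to real solvability of a system of polynomial equations with integer coefficients. It contains $\NP$ and is believed to be larger. Our main result is that, for every fixed $\eps>0$, it is $\ER$-hard to distinguish
\begin{itemize}
\item $\gd(G,x)\le4$ from $\gd(G,x)>n^{1-\eps}$ (Theorem \ref{thm:gd});
\item $X\in\conv\EE_{n,2}$ from $X\notin\conv\EE_{n,\lfloor n^{1/4-\eps}\rfloor}$ (Theorem \ref{thm:conv});
\item $X\in\conv\EE_{n,3}$ from $X\notin\conv\EE_{n,\lfloor n^{1/2-\eps}\rfloor}$ (Theorem \ref{thm:conv}).
\end{itemize}
All reductions are deterministic and many-one, and in the last two items the graph is complete. The exponent $1$ is optimal because ranks are at most $n$. The exponent $1/2$ is optimal because extreme points of $\EE_n$ have rank below $\sqrt{2n}$ \cite{GPW}, so that for $k\ge\sqrt{2n}$ one only has to test whether $X$ is psd.

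With Proposition \ref{prop:3} and Theorem \ref{thm:2}, this determines the complexity of both problems for every fixed $k$. (For the first column see \cite{ELV,AD}.)
\begin{center}
\begin{tabular}{l|ccc}
 & $k=1$ & $k=2$ & $k\ge3$\\ \hline
$\EE_k(G)$ & polynomial & $\NP$-complete, even on circuits & $\ER$-complete\\
$\conv\EE_k(G)$ & $\NP$-complete & $\ER$-complete & $\ER$-complete
\end{tabular}
\end{center}
In particular, for $k=2$ the convex hull is strictly harder than the set itself, unless $\NP=\ER$.

\medskip
{\bf Earlier work.}
The earlier gap results for the Gram dimension that we know of are $\NP$-hardness results with constant gaps. Hardt, Meka, Raghavendra and Weitz \cite{HMRW} obtained $k$ versus $2k$ for $k\ge6$. Chawin and Haviv \cite{CH23,CH25} obtained $k$ versus $2^{(1-o(1))k/2}$ for large fixed $k$. The papers \cite{HMRW,CH25} also allow small errors in the entries, which we do not. Since $\log_3\chi(G)\le\gd(G,\mathbf 0)\le\chi(G)$, the recent preprint \cite{OA} on coloring 3-colorable graphs gives $3$ versus any constant. For the convex hull, Piddock \cite{Pi} proved that linear optimization is APX-hard for every fixed $k$.

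Without a gap, $\ER$-completeness is known for planar linkages \cite{Sc}, for cross product equations in $\oR^3$ \cite{HSZ}, and for several other rank constrained problems \cite{BCP,TVX,Ma}. The $\ER$-hardness of $\EE_3(G)$ follows from the classical constructions behind Mn\"ev's theorem \cite{Mn}, and we include it only to complete the table. Those constructions depend on the exact dimension, so they give no gap. The reduction of \cite{ELV} from $\EE_k(G)$ to its convex hull does not produce complete graphs, and for $k=2$ it starts from a problem in $\NP$. Hardness of approximation for $\ER$ was recently established by Stade \cite{St}, see also \cite{DHKMV}. There the gap is in the fraction of satisfied constraints, and we do not use these results.

Our proofs rely on ideas from two sources. The first is the passage from moment matrices of low rank to commuting operators, which goes back to Curto and Fialkow \cite{CF}. Guruswami, Ren and Tang \cite{GRT} used moment matrices to get rank gaps of $1$ versus $K$ for matrix spaces over finite fields, with instances of size $n^{O(\log K)}$ in characteristic two. The second is the expander of Kalev and Ta-Shma \cite{KT}. A real version of it lets us keep the number of monomials almost linear in $K$.

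\medskip
{\bf Contents of the paper.}
Section \ref{sec:pre} turns a polynomial system into one whose low dimensional ``operator solutions'' yield true solutions. Section \ref{sec:E} treats $\EE_k(G)$, separately for $k\ge4$, $k=3$ and $k=2$. Section \ref{sec:conv} treats the convex hull, and Section \ref{sec:end} lists what remains open.

\medskip
{\bf Some notation.}
We write $[n]=\{1,\dots,n\}$, $\ii=\sqrt{-1}$, and $e_1,e_2,\dots$ for the standard basis. A node and the vector labeling it share one symbol. Constants in $O(\cdot)$ and exponents of running times may depend on a fixed integer $d\ge1$, which will be chosen in terms of $\eps$.

\section{Preliminaries}\label{sec:pre}

\subsection{The existential theory of the reals}

Both membership problems lie in $\ER$. For the first, the unknowns are the Gram vectors. For the second, Carath\'eodory's theorem shows that $|E|+1$ families of unit vectors and their weights suffice.

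Abrahamsen, Adamaszek and Miltzow \cite{AAM} proved that it is $\ER$-complete to decide whether a system of equations of the forms $x=1$, $x+y=z$, $xy=1$ has a solution with all variables in $[1/2,2]$. Halve the variables and express the range constraints by equations. It follows that real solvability is $\ER$-hard for systems $\Sigma$ in variables $t_1,\dots,t_\nu$ with equations of the forms
\[
2t_i=1,\qquad t_i+t_j=t_l,\qquad 4t_it_j=1,\qquad (4t_i-1)(1-t_i)=t_j^2,
\]
all of whose real solutions lie in $[-1,1]^\nu$. By adding dummy variables subject to $2t=1$, we may assume that $\nu$ exceeds any given constant and that there are at most $2\nu$ equations. From now on $\Sigma$ is such a system, and
\[
K=\nu^d .
\]

\subsection{Block systems and operator solutions}

A family $R=(R_u)_{u\in A}$ of real symmetric $K\times K$ matrices {\em commutes at} $\psi\in\oR^K$ if $\psi$ is in the span of their common eigenvectors. The vectors at which $R$ commutes thus form a subspace. Each of them has a unique decomposition
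\[
\psi=\sum_{\alpha\in S}\psi_\alpha,\qquad S\subseteq\oR^A,\quad \psi_\alpha\ne0,\quad R_u\psi_\alpha=\alpha_u\psi_\alpha\ \ (u\in A).
\]
We call $S$ the {\em spectrum} at $\psi$. The $\psi_\alpha$ are pairwise orthogonal, so $|S|\le K$. For any function $\varphi:\oR^A\to\oR$ put $\varphi(R)\psi=\sum_\alpha\varphi(\alpha)\psi_\alpha$. This has the usual meaning for polynomials, and is unaffected by dropping matrices on which $\varphi$ does not depend. The family $R$ commutes at $\varphi(R)\psi$, and $\varphi(R)\psi=0$ exactly when $\varphi$ vanishes on $S$.

\begin{definition}
A {\em block system} consists of a set of variables, a family of subsets ({\em blocks}) covering it, and polynomial equations $f=0$ of degree at most $4$, each having all its variables in one block. An {\em operator solution} consists of a symmetric $K\times K$ matrix $R_u$ for each variable $u$ and a vector $\psi\neq0$, such that the matrices of each block commute at $\psi$ and $f(R)\psi=0$ for each equation.
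\end{definition}

Matrices from different blocks need not commute, so an operator solution does not in general give a real solution. To repair this we add variables that hold short fingerprints of $(t_1,\dots,t_j)$. For $x\in\oR^j$, $0\le j\le\nu$, let $P_x(\tau)=\sum_{i=1}^jx_i\tau^{i-1}$. Put $\delta=(d+1)!\,\nu^2$ and $q=\delta\nu$, and define
\[
J_y(x)=\big(P_x(y),P_x'(y),\dots,P_x^{(d)}(y)\big)\qquad(y\in[q]).
\]
The proof of the next lemma adapts to $\oR$ the argument of \cite{KT}, which builds on \cite{Ko}.

\begin{lemma}\label{lem:hash}
Let $S\subseteq\oR^j$ with $1\le|S|\le K$. Every real function on $S$ has the form $\sum_{y\in[q]}\varphi_y\circ J_y$ for suitable $\varphi_y:\oR^{d+1}\to\oR$.
\end{lemma}

\begin{proof}
It suffices to find $x\in S$ and $y$ such that $J_y(x')\ne J_y(x)$ for all other $x'\in S$. Indeed, we can then represent the function on $S\setminus\{x\}$ by induction and correct its value at $x$ by changing $\varphi_y$.

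As $\binom{\delta+d+1}{d+1}>\delta^{d+1}/(d+1)!\ge qK$, some nonzero polynomial $Q(Y_0,\dots,Y_d)$ of degree at most $\delta$ vanishes at $J_y(x)$ for all $x\in S$, $y\in[q]$. Write $Q[P]=Q(P,P',\dots,P^{(d)})$. For $x\in S$, the polynomial $Q[P_x]$ has $q$ roots and degree less than $q$, so it is zero.

Choose a nonzero $Q$ of least degree with $Q[P_x]=0$ for all $x\in S$. It is not constant. Let $Y_l$ be the last variable occurring in it, and $Q_l=\partial Q/\partial Y_l$. By minimality $Q_l[P_x]\ne0$ for some $x\in S$. Its degree is less than $q$, so $Q_l[P_x](y)\ne0$ for some $y\in[q]$. Differentiating $Q[P]=0$ exactly $m\ge1$ times expresses $Q_l[P]\,P^{(l+m)}$ as a fixed polynomial in $P,\dots,P^{(l+m-1)}$. Hence, if $x'\in S$ and $J_y(x')=J_y(x)$, then by induction on $m$ all derivatives of $P_{x'}$ and $P_x$ agree at $y$. So $x'=x$.
\end{proof}

\begin{proposition}\label{prop:block}
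From $\Sigma$ one can construct in polynomial time a block system $\Sigma'$, with variable set $\UU$, such that:
\begin{description}
\item[(i)] There are $O(\nu^5)$ blocks, each of size $O(1)$. There are $O(\nu^4)$ equations, each of degree at most $2$ and with at most four terms, whose rational coefficients have $O(\nu^2)$ bits.
\item[(ii)] If $\Sigma$ is solvable, then $\Sigma'$ has a solution in $[-1,1]^\UU$.
\item[(iii)] If $\Sigma'$ has an operator solution, then $\Sigma$ is solvable.
\end{description}
\end{proposition}

\begin{proof}
Divide all $J_y$ by $\nu^{d+1}q^\nu$. This does not affect Lemma \ref{lem:hash}, and now $J_y$ maps $[-1,1]^j$ into $[-1,1]^{d+1}$. Write $J_y(x)=\sum_ix_ic_{y,i}$ with $c_{y,i}\in\oQ^{d+1}$. Add to $\Sigma$ a $(d+1)$-tuple of variables $u_{y,j}$ for each $y\in[q]$ and $0\le j\le\nu$, with the equations
\begin{equation}\label{eq:chain}
u_{y,0}=0,\qquad u_{y,j}=u_{y,j-1}+t_jc_{y,j}\quad(j\in[\nu]).
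\end{equation}
The blocks are the variable sets of the equations of $\Sigma$ and the sets
\[
B_{y,i,j}=\{t_i,t_j\}\cup u_{y,j-1}\cup u_{y,j}\qquad(y\in[q],\ 1\le i\le j\le\nu).
\]
Then (i) holds, and (ii) follows by taking $u_{y,j}=J_y(t_1,\dots,t_j)$.

Let $(R,\psi)$ be an operator solution. Write $R_i$ for the matrix of $t_i$ and $R_{y,j}$ for the tuple of matrices of $u_{y,j}$. We prove by induction on $j$ that $R_1,\dots,R_j$ commute at $\psi$, and that the corresponding decomposition $\psi=\sum_{x\in S_j}\psi_x$ satisfies
\begin{equation}\label{eq:ind}
\varphi(R_{y,j})\psi=\sum_{x\in S_j}\varphi(J_y(x))\,\psi_x\qquad\text{for all $y$ and all functions $\varphi$}.
\end{equation}
For $j=0$, the set $S_0$ is a single point and both sides equal $\varphi(0)\psi$.

Assume the claim for $j-1$ and let $x\in S_{j-1}$. Apply Lemma \ref{lem:hash} to the indicator function of $x$. By (\ref{eq:ind}) we get $\psi_x=\sum_y\varphi_y(R_{y,j-1})\psi$. Fix $i<j$. The block $B_{y,i,j}$ shows that $R_i,R_j$ commute at the $y$th summand, so they commute at $\psi_x$. Let $\Pi_\gamma$ be the orthogonal projection onto the $\gamma$-eigenspace of $R_j$. Since $R_i\psi_x=x_i\psi_x$, it follows that $R_i\Pi_\gamma\psi_x=x_i\Pi_\gamma\psi_x$. Therefore $R_1,\dots,R_j$ commute at $\psi$, and the components of $\psi$ are the nonzero vectors $\psi_{(x,\gamma)}=\Pi_\gamma\psi_x$.

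Put $\varphi^\gamma(z)=\varphi(z+\gamma c_{y,j})$. As (\ref{eq:chain}) holds on the spectrum of $B_{y,j,j}$,
\[
\varphi(R_{y,j})\psi=\sum_\gamma\Pi_\gamma\,\varphi^\gamma(R_{y,j-1})\psi
=\sum_\gamma\sum_{x\in S_{j-1}}\varphi\big(J_y(x)+\gamma c_{y,j}\big)\,\Pi_\gamma\psi_x .
\]
This is (\ref{eq:ind}) for $j$.

Finally, $S_\nu$ is nonempty because $\psi\ne0$, and every equation $f=0$ of $\Sigma$ holds on $S_\nu$ because $f(R)\psi=0$.
\end{proof}

\subsection{From vectors to operators}

Given a block system, its {\em monomial set} $\MM$ consists of the monomials that have all their variables in one block and have at most $8K$ monomial divisors. (Such ``hyperbolic crosses'' are also used in the multivariate Prony method \cite{Sa}.) In $r$ variables there are at most $L(1+\ln L)^{r-1}$ monomials with at most $L$ divisors. So for $O(\nu^5)$ blocks of bounded size,
\begin{equation}\label{eq:count}
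|\MM|=O(\nu^{d+6}).
\end{equation}
Maps defined on monomials are always extended linearly.

\begin{lemma}\label{lem:moment}
Let $T:\MM\to\oR^K$ satisfy $T1\ne0$, $Tf=0$ for each equation $f=0$, and
\begin{equation}\label{eq:sym}
\ip{T(ug)}{Th}=\ip{Tg}{T(uh)}
\end{equation}
for all variables $u$ and monomials $g,h$ with $ug,uh\in\MM$. Then there is an operator solution $(R,\psi)$ with $\psi=T1$, such that $Tg=g(R)\psi$ for all $g\in\MM$ with at most $2K$ divisors.
\end{lemma}

\begin{proof}
For a block $A$, let $\PP_A(L)$ be the span of the monomials in $A$ with at most $L$ divisors, and let $W_A=T\PP_A(2K)$. Multiplication by a variable at most doubles the number of divisors. So for $g\in\sum_{A\ni u}\PP_A(2K)$, (\ref{eq:sym}) gives $\|T(ug)\|^2=\ip{Tg}{T(u^2g)}$. Hence $R_u:Tg\mapsto T(ug)$ is a well defined linear map on $\sum_{A\ni u}W_A$.

We claim that $W_A=T\PP_A(K)$. Go through the monomials of $\PP_A(2K)$ in graded lexicographic order. Call $m$ {\em basic} if all its proper divisors are basic and $Tm$ is not in the span of the images of earlier basic monomials. There are at most $K$ basic monomials, so each of them has at most $K$ divisors. We show by induction that each $Tm$ is a combination of vectors $Tm'$ with $m'\le m$ basic. This is clear if all proper divisors of $m$ are basic. Otherwise $m=um_0$ with $m_0$ not basic, and $Tm_0=\sum c_iTm_i$ with basic $m_i<m_0$. Applying $R_u$ gives $Tm=\sum c_iT(um_i)$. Here $um_i\in\PP_A(2K)$ and $um_i<m$, so the induction hypothesis applies. This proves the claim.

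By the claim, $R_uW_A\subseteq W_A$ for $u\in A$. Thus $R_u$ is an endomorphism of its domain, symmetric by (\ref{eq:sym}). Extend it by zero on the orthogonal complement. For $u,u'\in A$ and $g\in\PP_A(K)$ we have $R_uR_{u'}Tg=T(uu'g)$. So the matrices of $A$ commute on the invariant subspace $W_A$, which contains $\psi$. Induction on the degree gives $Tg=g(R)\psi$ on $\PP_A(2K)$. This covers the equations, since a monomial of degree at most $4$ has at most $16\le2K$ divisors.
\end{proof}

\section{Membership in $\EE_k(G)$}\label{sec:E}

\subsection{The case $k\ge4$}

We want to express the hypotheses of Lemma \ref{lem:moment} by a weighted graph with $O(\nu^{d+6})$ nodes. The encoding must be valid in every dimension, and true solutions must fit into $\oR^4$.

Consider a condition on the unit vectors labeling some nodes. We say that it is {\em imposed} by a set of new nodes and rationally weighted new edges if both of the following hold. First, the condition is satisfied by every Gram representation of the new edges, in any dimension. Second, every labeling of the old nodes in $\oR^4$ that satisfies it extends to such a representation in $\oR^4$.

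\begin{lemma}\label{lem:linear}
An equation $\sum_la_l\ip{p_l}{q_l}=a_0$ with $O(1)$ terms and rational coefficients of at most $L$ bits can be imposed with $O(L)$ new nodes, in polynomial time. The same holds for a vector equation $\sum_la_lp_l=0$.
\end{lemma}

\begin{proof}
The second statement follows from the first by taking the squared norm.

Suppose that $\ip pe$ is prescribed by an edge and that $\alpha p+\beta e$ has norm $1$, with $\alpha,\beta\in\oQ$. Join a new node to $p$ and $e$ with the weights that this vector would have. Its label then has inner product $1$ with $\alpha p+\beta e$, and so equals it. We use such nodes freely.

{\em Shrinking.} Given a pair $p,q$, add nodes $e,e'$ orthogonal to each other and to $p$ and $q$. There is room for them in $\oR^4$. The nodes $(5p+12e)/13$ and $(5q+12e')/13$ have inner product $\frac{25}{169}\ip pq$. So we may assume that all inner products in the equation lie in $I=[-1/3,1/3]$.

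{\em Copying.} Given $p,q$ and a sign $\sigma$, add a node $e$ with $\ip pe=1/2$ and $\ip qe=\sigma/2$. Then add the nodes $p-e$ and $q-\sigma e$. They are the mirror images of $p,q$ in $e^\perp$. So this {\em move} preserves $\gamma=\ip pq$, in every dimension.

We check that in $\oR^4$, for $\gamma\in I$, twelve moves with a fixed sequence of signs can take $(p,q)$ to any pair $(p',q')$ with the same inner product. Describe the pair by the orthogonal vectors $a=(p+q)/2$ and $b=(p-q)/2$. A move with $\sigma=1$ fixes $b$. It takes $a$ to any point at distance $1$ from $a$ on the $2$-sphere of radius $\|a\|$ in $b^\perp$. The angle $\theta$ of this step satisfies $\cos\theta=\gamma/(1+\gamma)$, so $\pi/3\le\theta\le2\pi/3$. Two such steps reach every point within angle $2\pi/3$, and four reach the whole sphere. Moves with $\sigma=-1$ act in the same way on $b$, with $-\gamma$ in place of $\gamma$. Let $(a',b')$ describe the target, and choose $a''\perp b,b'$ with $\|a''\|=\|a\|$. Four moves for each arrow realize
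\[
(a,b)\to(a'',b)\to(a'',b')\to(a',b').
\]
Joining the last pair to $p',q'$ by edges of weight $1$ thus imposes $\ip pq=\ip{p'}{q'}$, for values in $I$.

{\em Adding.} Take new nodes $f_1,f_2$ with $\ip{f_1}{f_2}=-1/2$, the node $f_3=f_1+f_2$, and a further node $v$. Always $\ip v{f_1}+\ip v{f_2}=\ip v{f_3}$, and in $\oR^4$ the two summands can take any values in $I$. By copying, we can impose $\gamma_1+\gamma_2=\gamma_3$ on any three inner products with values in $I$. This also gives subtraction and halving, the result being stored as the inner product of two new nodes.

Now clear denominators and choose $L'=O(L)$ with $\sum_{l\ge0}|a_l|\le2^{L'}$. Using the binary expansions of the $a_l$, compute $2^{-L'}\sum_la_l\ip{p_l}{q_l}$ by $O(L)$ halvings, additions and subtractions. All intermediate values lie in $I$. Prescribe the final value $2^{-L'}a_0$ by an edge.
\end{proof}

The identities (\ref{eq:sym}) are too numerous to be imposed one at a time. In the next proof they are expressed by complete bipartite subgraphs instead.

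\begin{theorem}\label{thm:gd}
Fix $0<\eps<1$. Given a graph $G$ on $n$ nodes and $x\in\oQ^E$, it is $\ER$-hard to distinguish $\gd(G,x)\le4$ from $\gd(G,x)>n^{1-\eps}$. Membership in $\EE_k(G)$ is $\ER$-complete for every fixed $k\ge4$.
\end{theorem}

\begin{proof}
Let $\MM$ be the monomial set of $\Sigma'$. Consider the pairs $(u,g)$ with $u\in\UU\cup\{0,1\}$, $g\in\MM$ and $ug\in\MM\cup\{0\}$. There are $O(|\MM|)$ of them, since each monomial involves $O(1)$ variables. For each pair create four nodes $a^\pm_{u,g}$, $b^\pm_{u,g}$. For each $u$, join all nodes $a^\pm_{u,g}$ to all nodes $b^\pm_{u,h}$ by edges of weight $0$. Write
\[
a_{u,g}=a^+_{u,g}+a^-_{u,g},\qquad b_{u,g}=b^+_{u,g}+b^-_{u,g},\qquad Tg=a_{0,g},\qquad T'g=-b_{0,g}.
\]
Using Lemma \ref{lem:linear}, impose
\begin{equation}\label{eq:imposed}
a_{u,g}=Tg+T'(ug),\qquad b_{u,g}=T(ug)-T'g,\qquad \|T1\|^2=1,\qquad Tf=0
\end{equation}
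for all pairs $(u,g)$ and all equations $f=0$ of $\Sigma'$. This defines $(G,x)$. By (\ref{eq:count}) and Proposition \ref{prop:block}(i), $n=O(\nu^{d+6})$.

Suppose that $\Sigma$ is solvable. Evaluate all monomials at a solution of $\Sigma'$ in $[-1,1]^\UU$, and set
\[
a^\pm_{u,g}=\tfrac g2(e_1+ue_2)\pm\rho e_3,\qquad b^\pm_{u,g}=\tfrac g2(ue_1-e_2)\pm\rho e_4,\qquad \rho=\sqrt{1-g^2(1+u^2)/4}.
\]
These unit vectors respect the edges of weight $0$. They satisfy (\ref{eq:imposed}), with $Tg=ge_1$ and $T'g=ge_2$. Hence $\gd(G,x)\le4$.

Conversely, take a Gram representation in $\oR^K$. For all pairs $(u,g)$ and $(u,h)$,
\[
\ip{Tg+T'(ug)}{\,T(uh)-T'h}=0 .
\]
For $u=0$, this says that the images of $T$ and $T'$ are orthogonal. For $u=1$, it then gives $\ip{Tg}{Th}=\ip{T'g}{T'h}$. For $u\in\UU$, it therefore gives (\ref{eq:sym}). By Lemma \ref{lem:moment} and Proposition \ref{prop:block}(iii), $\Sigma$ is solvable.

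Choose $d$ with $d>(1-\eps)(d+6)$. For large $\nu$, the number $K=\nu^d$ exceeds both $n^{1-\eps}$ and any fixed $k$.
\end{proof}

\subsection{The case $k=3$}

Here we use the von Staudt constructions, as in \cite{Mn,HSZ}.

\begin{proposition}\label{prop:3}
Membership in $\EE_3(G)$ is $\ER$-complete.
\end{proposition}

\begin{proof}
With auxiliary variables, split $\Sigma$ into equations $a=1$, $a+b=c$ and $ab=c$, so that all solutions have coordinates in $[-10,10]$. Take three pairwise orthogonal nodes $e_1,e_2,e_3$. Any rational unit vector can then be fixed by three edges. Identify $(a,b)\in\oR^2$ with the unit vector in direction $(\frac34a,b,1)$. The points $(0,0)$ and $(1,0)$ are rational unit vectors, and so are the points at infinity in directions $(1,0)$, $(0,1)$ and $(1,-1)$.

In $\oR^3$, three nodes are forced to be projectively collinear by a new node orthogonal to all of them. A path of two edges of rational weight $w>1/\sqrt2$ from $e_3$ restricts a node exactly to the cap of angular radius $2\arccos w$ around $e_3$. This cap consists of finite points, and we fix $w$ so that it contains $[-10,10]^2$.

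Represent a variable $a$ by finite points $(a,0)$ and $(0,a)$ on the two axes, lying on a line of direction $(1,-1)$. For variables $a,b$, the finite point $(a,b)$ is determined by a vertical and a horizontal line. Then $a+b=c$ says that $(a,b)$ and $(c,0)$ lie on a line of direction $(1,-1)$. The equation $ab=c$ says that $(0,0)$, $(1,a)$, $(b,c)$ are collinear, and $a=1$ fixes a node. The resulting graph has a Gram representation in $\oR^3$ if and only if $\Sigma$ is solvable.
\end{proof}

\subsection{The case $k=2$}

Identify $\oR^2$ with $\oC$, orient $G$, and for $x\in[-1,1]^E$ put $\zeta_e=x_e+\ii\sqrt{1-x_e^2}$. An edge $e=(i,j)$ requires $v_j/v_i=\zeta_e^{\pm1}$. So $x\in\EE_2(G)$ if and only if there are signs $\sigma_e$ for which the product of the $\zeta_e^{\sigma_e}$ around each circuit is $1$, where backward edges contribute their inverses. This is \cite[Lemma 3.2]{ELV}. It is enough to check the fundamental circuits of a spanning forest.

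The reduction from Partition discussed in \cite{ELV} for circuits uses powers of one rational rotation, and these can have exponential bit size. We use many independent rotations instead, in the way primes are used for Product Partition in \cite{NBCK}.

\begin{theorem}\label{thm:2}
Membership in $\EE_2(G)$ is in $\NP$. It is $\NP$-complete even when $G$ is a circuit.
\end{theorem}

\begin{proof}
The certificate is the signing. We must test in polynomial time whether a product of numbers $\zeta_e^{\pm1}$ equals $1$. Each factor lies in an imaginary quadratic field, where we assign $\pm1$ to $\oQ(\ii)$. Two nonreal factors lie in the same field exactly when $(1-x_e^2)(1-x_f^2)$ is a rational square. Multiplying exactly within each field gives numbers $\xi_1,\dots,\xi_m$ of modulus $1$ in distinct fields.

The Galois group $H$ of the compositum acts by $\tau(\xi_l)=\xi_l^{\chi_l(\tau)}$, where the $\chi_l:H\to\{\pm1\}$ are distinct characters. If $\prod_l\xi_l=1$, then by orthogonality of characters
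\[
1=\prod_{\tau\in H}\tau\Big(\prod_l\xi_l\Big)^{\chi_j(\tau)}=\xi_j^{|H|}\qquad(j\in[m]).
\]
A root of unity in a quadratic field has order dividing $12$. So we first check that $\xi_j^{12}=1$ for all $j$. We then read off the argument of each $\xi_j$, a multiple of $\pi/6$, from its real part and the sign of its imaginary part, and add these arguments.

For hardness we reduce from Exact Cover \cite{GJ}: given $A\in\{0,1\}^{m\times n}$, $n\ge2$, decide whether $Ay=\mathbf 1$ for some $y\in\{0,1\}^n$. Let $a_1,\dots,a_n$ be the columns of $A$, and $a_{n+1}=A\mathbf 1-2\cdot\mathbf 1$. A solution exists if and only if $\sum_j\sigma_ja_j=0$ for some signs $\sigma_1,\dots,\sigma_{n+1}$.

The first $m$ primes congruent to $1$ modulo $4$ are polynomially bounded in $m$. So we can factor them as $\varpi_l\overline{\varpi}_l$ in $\oZ[\ii]$ by exhaustive search. By unique factorization, the numbers $\eta_l=\varpi_l/\overline{\varpi}_l$ are multiplicatively independent. Give the $j$th edge of a circuit of length $n+1$ the weight $\operatorname{Re}\prod_l\eta_l^{(a_j)_l}$, a rational of polynomial bit size. By the criterion above, these weights have Gram dimension at most $2$ if and only if $\sum_j\sigma_ja_j=0$ for some signs.
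\end{proof}

\section{Membership in $\conv\EE_k(G)$}\label{sec:conv}

A linear relation $\sum_ic_iv_i=0$ among the Gram vectors of $X\in\EE_n$ is equivalent to $c^{\sf T}Xc=0$. Such relations therefore define a face of $\EE_n$, and they pass from $X$ to every term of a convex decomposition of $X$. We use faces much as \cite{ELV} uses extreme points.

There are two difficulties. We must obtain (\ref{eq:sym}) from linear relations among unit vectors alone. We must also write down every entry of $X$ without knowing a solution of $\Sigma$.

\subsection{Squaring gadgets}

\begin{definition}
A {\em squaring gadget} of dimension $k$ and size $\ell$ is a homogeneous rational linear system in vector unknowns $\psi,a,b,p_1,\dots,p_\ell$ with the following properties.
\begin{description}
\item[(G1)] Every solution in $\oR^K$ in which $\psi$ and all $p_i$ are unit vectors satisfies $\|a\|^2=\ip b\psi$.
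\item[(G2)] For each $\xi\in[-1,1]$ there is a random solution in $\oR^k$, taking finitely many values, with $\psi=e_1$, $a=\xi e_1$, $b=\xi^2e_1$ and all $\|p_i\|=1$. The coordinates of $\mathbb E\,p_i$ and the numbers $\mathbb E\ip{p_i}{p_j}$ are given by functions in $\oQ(\xi)$ with no poles in the closed complex unit disc.
\end{description}
\end{definition}

\begin{lemma}\label{lem:gadget}
There is a squaring gadget of dimension $3$ and size $10$, and one of dimension $2$ and size $O(K^2)$. Both, with the functions in {\rm(G2)}, can be computed in time polynomial in $K$.
\end{lemma}

\begin{proof}
{\em Dimension $3$.} Require that the $p_i$ be the ten vectors
\[
a\pm c,\qquad a'\pm c,\qquad \tfrac12(\psi+b)\pm c',\qquad \tfrac12(\psi-b)\pm a'\pm c'
\]
for some $a',c,c'$. This is a linear condition. Averaging squared norms over the signs gives $\|a\|=\|a'\|$ and $\frac14\|\psi+b\|^2=\frac14\|\psi-b\|^2+\|a'\|^2$, which proves (G1). For (G2) take $a'=\xi e_2$, $c=\pm\sqrt{1-\xi^2}\,e_3$ and $c'=\pm\sqrt{1-(1+\xi^2)^2/4}\,e_3$, with independent uniform signs. All the expectations are polynomials.

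{\em Dimension $2$.} We use a variant of the ``lurking isometry'' argument from Pick interpolation \cite{AM}. Let $\lambda,\mu$ range over the $K$ numbers $\frac12,\frac13,\dots,\frac1{K+1}$. In $\oQ(z)$ put
\[
r_\lambda=\frac1{1-\lambda z},\qquad \beta_\lambda=(z-\lambda)r_\lambda,\qquad
\Phi=\{z^j,\ z^j\beta_\lambda:|j|\le2\}\cup\{\beta_\lambda\beta_\mu:\lambda\ne\mu\}.
\]
Let $V_0$ be the real span of $z^{-2},z^{-1},1,z$ and the $r_\lambda$. The identity
\begin{equation}\label{eq:res}
z^jr_\lambda=z^j+\lambda z^{j+1}r_\lambda
\end{equation}
shows that $z^jr_\lambda\in V_0$ for $|j|\le2$. By partial fractions, $\beta_\mu r_\lambda$ for $\lambda\neq\mu$ is a combination of $r_\lambda$ and $r_\mu$ with both coefficients nonzero. The span of $\Phi$ is $V=V_0+zV_0$.

The gadget has one unit vector $Z\phi$ for each $\phi\in\Phi$. Its equations say that $Z$ extends to a linear map on $V$, and that
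\[
\psi=Z1,\qquad a=Z\big(\tfrac12(z+z^{-1})\big),\qquad b=Z\big(\tfrac14(z+z^{-1})^2\big).
\]

For (G2), let $Z\phi\in\oC=\oR^2$ be the value of $\phi$ at $z=\xi\pm\ii\sqrt{1-\xi^2}$, with one uniform sign. These values have modulus $1$. The expectations are $\frac12(\phi(z)+\phi(1/z))$ and $\frac12(\phi(z)\chi(1/z)+\phi(1/z)\chi(z))$, for $\phi,\chi\in\Phi$. They are invariant under $z\mapsto1/z$, and so are rational functions of $\xi=\frac12(z+1/z)$. Their only finite poles are among the numbers $\frac12(\lambda+1/\lambda)>1$.

For (G1), consider the symmetric bilinear form $\Delta(g,h)=\ip{Zg}{Zh}-\ip{Z(zg)}{Z(zh)}$ on $V_0$. It satisfies
\[
(1-\lambda^2)\,\Delta(g,g)=\|Z((1-\lambda z)g)\|^2-\|Z((z-\lambda)g)\|^2 .
\]
Hence $\Delta(g,g)=0$ for $g=z^jr_\lambda$ with $|j|\le2$, and for $g=\beta_\mu r_\lambda$. Also $\Delta(z^j,z^j)=0$ for $-2\le j\le1$. A quadratic form on a plane that vanishes on three distinct lines is zero. Using (\ref{eq:res}), we conclude that $\Delta$ vanishes on the span of all the $r_\lambda$, and that
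\begin{equation}\label{eq:delta}
\Delta(z^j,z^jr_\lambda)=\Delta(z^j,z^{j+1}r_\lambda)=0\qquad(-2\le j\le1).
\end{equation}

By the first fact there is an orthogonal $K\times K$ matrix $U$ with $UZr_\lambda=Z(zr_\lambda)$ for all $\lambda$. Then $Zr_\lambda=(I-\lambda U)^{-1}\psi$. Let $W$ be the smallest $U$-invariant subspace containing $\psi$. The $r_\lambda$ span the functions $P(z)/\prod_\lambda(1-\lambda z)$ with $\deg P<K$. Since $\dim W\le K$, the vectors $Zr_\lambda$ span $W$.

Call $g\in V$ {\em good} if $Zg=g(U)\psi$. The good functions form a subspace containing $1$ and all $r_\lambda$. Consider $j=0,1,-1,-2$ in this order, with $h_\lambda=r_\lambda,\ zr_\lambda,\ r_\lambda,\ z^{-1}r_\lambda$ respectively. At each stage one of $z^j,z^{j+1}$ is already known to be good, and by (\ref{eq:res}) so are $h_\lambda$ and $zh_\lambda$. Then (\ref{eq:delta}) gives
\[
\ip{UZ(z^j)-Z(z^{j+1})}{\,UZh_\lambda}=0 ,
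\]
and the vectors $UZh_\lambda$ span $W$. So the unit vectors $UZ(z^j)$ and $Z(z^{j+1})$ have the same projection onto $W$, and one of them lies in $W$. They are therefore equal, and both $z^j$ and $z^{j+1}$ are good.

It follows that $a=C\psi$ and $b=C^2\psi$ for the symmetric matrix $C=\frac12(U+U^{\sf T})$. This proves (G1).
\end{proof}

\subsection{A face of the elliptope}

Fix $k\in\{2,3\}$ and the corresponding gadget, of size $\ell$. We add two switches $s_1,s_2$ to $\Sigma'$, so that its equations are enforced only when both are positive. The other positions of the switches will provide many explicit solutions.

Scale the equations $f=0$ of $\Sigma'$ so that $|f|\le1/2$ on $[-1,1]^\UU$. Introduce variables $s_1,s_2,v_1,v_2$, and variables $w_{f,1},w_{f,2}$ for each $f$. Define three block systems.
\begin{itemize}
\item $\Gamma_0$ has the equations $f^2+s_1w_{f,1}^2+s_2w_{f,2}^2=0$. Its blocks are the variable sets of these equations and the sets $A\cup\{s_1,s_2\}$, for $A$ a block of $\Sigma'$.
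\item For $j=1,2$, $\Gamma_j$ has the single block $\{s_j,v_j\}$ and the equation $s_j^2-v_j^4=0$.
\end{itemize}
Let $\MM_j$ be the monomial set of $\Gamma_j$.

For each monomial $m$ that is a product of two members of the same $\MM_j$, create two nodes, and let $Tm$ be their average. For each $j$ and all $g,h\in\MM_j$, create $\ell$ further nodes for a copy of the gadget with
\[
\psi=T1,\qquad a=T\big(\tfrac12(g+h)\big),\qquad b=T\big(\tfrac14(g+h)^2\big).
\]
By (\ref{eq:count}), the number of nodes is
\begin{equation}\label{eq:n}
n=O(\nu^{2d+12}\,\ell).
\end{equation}
Let $\FF$ be the face of $\EE_n$ defined by the following linear relations: the equations of all gadgets, the equality of the two nodes of the monomial $1$, and $TF=0$ for every equation $F=0$ of $\Gamma_0,\Gamma_1,\Gamma_2$. Finally, define a linear function of the Gram matrix $X$ by
\[
\Theta(X)=\ip{T(s_1+v_1^2)}{\,T(s_2+v_2^2)} .
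\]

\begin{lemma}\label{lem:sound}
If some $X\in\FF\cap\conv\EE_{n,K}$ has $\Theta(X)>0$, then $\Sigma$ is solvable.
\end{lemma}

\begin{proof}
As $\FF$ is a face and $\Theta$ is linear, we may assume that $X$ has Gram vectors in $\oR^K$. The vector $\psi=T1$ has norm $1$. Property (G1) for the pairs $(g,g)$, $(h,h)$, $(g,h)$ gives $\ip{Tg}{Th}=\ip{T(gh)}\psi$ for $g,h\in\MM_j$. This implies (\ref{eq:sym}). So Lemma \ref{lem:moment} gives an operator solution $(R^{(j)},\psi)$ of each $\Gamma_j$.

Let $j\in\{1,2\}$. For $0\le m\le K$, the $m$th powers of $R^{(0)}_{s_j}$ and $R^{(j)}_{s_j}$ both send $\psi$ to $T(s_j^m)$. So these two matrices generate the same invariant subspace from $\psi$, and they agree on it. In particular they give the same decomposition of $\psi$ into eigenvectors. On the spectrum of $R^{(j)}$ we have $v_j^2=|s_j|$. Let $\psi=\sum_\alpha\psi_\alpha$ be the decomposition for the pair $R^{(0)}_{s_1},R^{(0)}_{s_2}$. Then $T(s_j+v_j^2)=\sum_\alpha(\alpha_j+|\alpha_j|)\psi_\alpha$, and so
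\[
\Theta(X)=\sum_\alpha(\alpha_1+|\alpha_1|)(\alpha_2+|\alpha_2|)\,\|\psi_\alpha\|^2 .
\]
Hence some $\alpha$ has $\alpha_1,\alpha_2>0$.

Every block of $\Gamma_0$ contains $s_1$ and $s_2$. So its matrices commute at $\psi_\alpha$, and their spectrum at $\psi_\alpha$ is the part of their spectrum at $\psi$ on which $s=\alpha$. On this part, $f^2+\alpha_1w_{f,1}^2+\alpha_2w_{f,2}^2=0$ forces $f=0$. Thus $(R^{(0)},\psi_\alpha)$ restricts to an operator solution of $\Sigma'$, and Proposition \ref{prop:block}(iii) applies.
\end{proof}

\subsection{Choosing the matrix}

Let $\omega=(u,w,s,v)$ assign a value in $[-1,1]$ to every variable, where $u$ now stands for all variables of $\UU$. Label the two nodes of a monomial $m$ by $m(\omega)e_1\pm\sqrt{1-m(\omega)^2}\,e_2$, in uniformly random order. Label the gadget of $(g,h)$ as in (G2), with $\xi=\frac12(g+h)(\omega)$. Make all these choices independently, and let $M(\omega)\in\conv\EE_{n,k}$ be the expected Gram matrix. If $\omega$ satisfies $\Gamma_0,\Gamma_1,\Gamma_2$, then
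\[
M(\omega)\in\FF,\qquad \Theta(M(\omega))=(s_1+v_1^2)(s_2+v_2^2).
\]
By (G2) and independence, the entries of $M$ are explicit rational functions of $\omega$, of polynomially bounded degree. Their denominators have no zeros on the closed complex unit polydisc. Each node is associated with one or two monomials of a single system $\Gamma_j$, and each entry involves only the variables in the monomials of its two nodes.

For each $\sigma\in\{\pm1\}^2\setminus\{(1,1)\}$ fix an index $j$ with $\sigma_j=-1$. Define $\omega_\sigma(u,v)$ by
\[
s_1=\sigma_1v_1^2,\qquad s_2=\sigma_2v_2^2,\qquad w_{f,j}=f(u)/v_j,\qquad w_{f,3-j}=0 .
\]
For $(u,v)$ in the box $[-1,1]^\UU\times[\frac12,1]^2$ we call $\omega_\sigma(u,v)$ a {\em trivial point}. Trivial points have all coordinates in $[-1,1]$, satisfy $\Gamma_0,\Gamma_1,\Gamma_2$, and give $\Theta=0$. Let $\LL$ be the linear span of the matrices $M(\omega)$ over all trivial points.

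If $u^*\in[-1,1]^\UU$ solves $\Sigma'$, we get another solution of $\Gamma_0,\Gamma_1,\Gamma_2$ by taking $w=0$ and $s=v=(1,1)$. Denote its matrix by $M^*(u^*)$, so that $\Theta(M^*(u^*))=4$. The key fact is that modulo $\LL$ this matrix does not depend on $u^*$.

\begin{lemma}\label{lem:span}
In polynomial time one can compute:
\begin{description}
\item[(i)] rational trivial points whose matrices $M_1,\dots,M_r$ form a basis of $\LL$;
\item[(ii)] a rational symmetric matrix $D$ with zero diagonal such that $M^*(u^*)-D\in\LL$ for every solution $u^*\in[-1,1]^\UU$ of $\Sigma'$.
\end{description}
\end{lemma}

\begin{proof}
(i) Each entry of $M(\omega_\sigma(u,v))$ depends on at most $\kappa=O(1)$ coordinates of $u$. Write all entries over the product of their denominators, which has no zero on the box. Let $B\ge1$ be a polynomial bound on the degrees of the resulting numerators. Take as test points the $\omega_\sigma(u,v)$ for which all coordinates of $u$ and of $2v-(1,1)$ lie in $\{0,\frac1B,\dots,1\}$, and $u$ has at most $\kappa$ nonzero coordinates. There are polynomially many. We show that their matrices span $\LL$, after which Gaussian elimination selects a basis.

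Let $\Lambda$ be a linear form vanishing on these matrices, and put $F(u,v)=\Lambda(M(\omega_\sigma(u,v)))$. By interpolation on the grid, $F(u,v)=0$ whenever $u$ has at most $\kappa$ nonzero coordinates. Let $u$ have support $I$ with $|I|>\kappa$, and let $u_{I'}$ be $u$ with the coordinates outside $I'$ set to zero. Every entry of the matrix ignores some coordinate in $I$, so
\[
\sum_{I'\subseteq I}(-1)^{|I'|}F(u_{I'},v)=0 .
\]
By induction on $|I|$, $F$ vanishes on the whole box. Hence $\Lambda$ vanishes on $\LL$.

(ii) For $v\in\{1,\ii\}^2$, let $M^v(u)$ be the value of the rational matrix function $M$ at $(u,0,(1,1),v)$. Put
\[
D=\operatorname{Re}\big(M^{(1,1)}(u)-M^{(1,\ii)}(u)-M^{(\ii,1)}(u)+M^{(\ii,\ii)}(u)\big).
\]
An entry of $M$ that does not involve both $v_1$ and $v_2$ contributes zero, and this includes the diagonal. An entry involving both belongs to a node of $\Gamma_1$ and a node of $\Gamma_2$, so it does not involve $u$. Thus $D$ is independent of $u$, and we compute it at $u=0$.

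Let $u^*$ be a solution and $v\in\{1,\ii\}^2\setminus\{(1,1)\}$. Since every $f(u^*)$ is zero,
\[
(u^*,0,(1,1),v)=\omega_\sigma(u^*,v)\qquad\text{with }\sigma=(v_1^2,v_2^2).
\]
If a real linear form $\Lambda$ vanishes on $\LL$, then the rational function $\Lambda\circ M\circ\omega_\sigma$ vanishes on a full dimensional real box. It therefore vanishes at the complex point $(u^*,v)$, where its denominator is nonzero. So $\operatorname{Re}M^v(u^*)\in\LL$. As $M^{(1,1)}(u^*)=M^*(u^*)$, the claim follows.
\end{proof}

\begin{theorem}\label{thm:conv}
Fix $0<\eps<1/4$. Given a rational symmetric $n\times n$ matrix $X$ with unit diagonal, it is $\ER$-hard to distinguish
\begin{description}
\item[(i)] $X\in\conv\EE_{n,2}$ from $X\notin\conv\EE_{n,\lfloor n^{1/4-\eps}\rfloor}$;
\item[(ii)] $X\in\conv\EE_{n,3}$ from $X\notin\conv\EE_{n,\lfloor n^{1/2-\eps}\rfloor}$.
\end{description}
Membership in $\conv\EE_k(G)$ is $\ER$-complete for every fixed $k\ge2$, even when $G$ is a complete graph.
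\end{theorem}

\begin{proof}
Use the construction above with $k=2$ for (i) and $k=3$ for (ii). Compute a rational left inverse of the map $c\mapsto\sum_ic_iM_i$. From it we get an integer $C\ge1$ of polynomial bit size such that all $|c_i|\le C$ whenever the entries of $\sum_ic_iM_i$ are bounded in absolute value by $1+\max_{i,j}|D_{ij}|$. Set
\[
X=\frac1r\sum_{i=1}^rM_i+\frac1{Cr}D .
\]
Test in polynomial time whether $X\in\FF$ and $\Theta(X)>0$. If so, output $X$. Otherwise output the $n\times n$ matrix with unit diagonal and all other entries $-1$, which is not psd.

Suppose that $\Sigma$ is solvable, and let $u^*\in[-1,1]^\UU$ solve $\Sigma'$. By Lemma \ref{lem:span}, $M^*(u^*)-D=\sum_ic_iM_i$ with $|c_i|\le C$. Comparing diagonals gives $\sum_ic_i=1$. Therefore
\[
X=\frac1{Cr}M^*(u^*)+\sum_{i=1}^r\frac{C-c_i}{Cr}M_i
\]
is a convex combination of matrices in $\FF\cap\conv\EE_{n,k}$, and $\Theta(X)=4/(Cr)>0$. So the output is $X$, and it lies in $\conv\EE_{n,k}$.

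If $\Sigma$ is not solvable, then by Lemma \ref{lem:sound} the output is not in $\conv\EE_{n,K}$.

By (\ref{eq:n}), $n=O(\nu^{4d+12})$ in case (i) and $n=O(\nu^{2d+12})$ in case (ii). For $d$ and then $\nu$ large enough, $K=\nu^d$ exceeds $n^{1/4-\eps}$ in case (i) and $n^{1/2-\eps}$ in case (ii). It also exceeds any fixed rank, so the reduction for (i) proves the last assertion.
\end{proof}

\section{Concluding remarks}\label{sec:end}

Unless $\NP=\ER$, membership in $\EE_2(G)$ is the only one of the problems of \cite{ELV} with $k\ge2$ that has short certificates. Under the same assumption, a partial matrix with a completion of rank $4$ need not even have a short certificate for the existence of a completion of rank at most $n^{1-\eps}$.

Two questions about the gaps remain. First, the rank $4$ in Theorem \ref{thm:gd} cannot be lowered to $2$ unless $\NP=\ER$, but we do not know whether it can be lowered to $3$. Both Lemma \ref{lem:linear} and the bipartite subgraphs use the fourth dimension. Second, we do not know whether the exponent $1/4$ in Theorem \ref{thm:conv}(i) can be raised to $1/2$. The loss comes entirely from the size of the planar squaring gadget.

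Finally, our results concern exact membership, and the negative instances of Theorem \ref{thm:gd} are not promised to have a completion of any rank. Exactness is essential for $\ER$-hardness: if an additive error, given in binary, is allowed in the entries, then rounded Gram vectors and weights are $\NP$ certificates.

\end{document}
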